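# Higher-Order Reduction of Two-Time-Scale Switching Systems: Sharp Bounds on the Number of Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Yin, Wang, and Zhang showed that, under a fixed control, their regime-switching platoon model converges weakly to a system with one regime for each cluster of fast states. This paper determines how far that reduction can be improved by keeping more regimes. We treat time-independent coefficients, nondegenerate noise, $l$ irreducible clusters, and deterministic controls with $d$ components. With $\varepsilon$ the time-scale parameter, a reduced system must be a switching diffusion of the same form, with jump rates $O(\varepsilon^{-1})$, control drift coefficient $O(\varepsilon^{-1/2})$, and its other coefficients bounded. We prove that a weak error $O(\varepsilon^k)$, at each fixed time and for each smooth control, is attainable with a number of regimes independent of the size of the original chain. For fixed $l$ and $d$, the least such number is
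$$\exp\big(\pi\sqrt{dk/6}+O(\log k)\big).$$
If the error must instead be uniform over bounded controls, the limit system has error $O(\varepsilon)$, and no fixed number of regimes improves this exponent for all systems.

**Key Words.** switching diffusion, two-time-scale model, weak approximation, positive realization, reduction of complexity, lower bound.

## 1 Introduction

A vehicle platoon operates in an environment with many discrete modes, created by communication links, road conditions, and the vehicles present. A Markov chain that records all of them is too large to work with. One therefore looks for a small chain under which the controlled system behaves in nearly the same way.

Zhou and Yin [16] solved the mean-variance problem for regime-switching diffusions. Yang, Yin, Wang, and Zhang [13, 14] applied this model to platoons and let the chain have fast and slow transitions, separated by a small parameter $\varepsilon$. For a fixed control $u(t)$, Theorem 4.1 of [13] shows that the system with $m$ regimes converges weakly to one with $l$ regimes, where $l$ is the number of fast clusters. No rate is given. The limit is again a switching diffusion, its size does not involve $m$, and it serves for every control.

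Corrections to such limits are known to all orders; see Yin and Zhang [15], Il'in, Khasminskii, and Yin [7], and, for switched ODEs, Monmarché and Strickler [10]. The corrected equations, however, need not describe a stochastic system. Hufton, Lin, and Galla [6] found negative transition rates in them, and Tokieda, Elouard, Sarlette, and Rouchon [11] proved a related obstruction for quantum systems. Mode clustering, as in Du, Balzano, and Ozay [3], does give a Markov model, but it relies on modes having similar dynamics. To our knowledge, it was not known whether every order of accuracy can be reached by a switching system of size independent of $m$.

Under the assumptions listed in the abstract and made precise in Section 2, we obtain three results. Here $C$ depends only on $l$ and $d$.

1. For each $k\ge2$, every system has a reduction with at most $k^Ce^{\pi\sqrt{dk/6}}$ regimes whose weak error is $O(\varepsilon^k)$ for each smooth deterministic control. In particular, it reproduces the terminal mean and variance to that order.
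2. Some systems need at least $k^{-C}e^{\pi\sqrt{dk/6}}$ regimes for this weak error. For $d=1$, the answer is thus the square root of the partition number $\mathrm p(k)$, up to a power of $k$.
3. Uniformly over bounded deterministic controls, the limit system of [13] has error $O(\varepsilon)$. No fixed number of regimes achieves $O(\varepsilon^{1+\gamma})$, $\gamma>0$, for all systems.

Partitions appear because they count the products of derivatives of $u$ that enter the expansion. The square root appears because $n$ regimes carry about $n^2$ transition rates. The main difficulty is to use that many rates while keeping them nonnegative. For this we prove that any small formal perturbation of white noise can be realized, to any finite order, by a Markov chain whose size exceeds the rank of the perturbation only by a polynomial factor.

Several ideas come from earlier work. Matching white noise in a truncated free algebra is the idea of cubature on Wiener space, due to Lyons and Victoir [9]. Our passage from signed to positive weights adapts the arguments of Heller [5] and Turakainen [12]; see also [1]. The splitting of monomials that gives the square root is a weighted version of an idea of Lovett [8]. The boundary-layer expansion follows the method of [15].

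Section 2 sets up the problem, and Section 3 proves the realization theorem. Section 4 constructs the reduced systems. Section 5 gives the lower bounds, and Section 6 discusses the scope of the results.

## 2 Problem Formulation

Let $\alpha^\varepsilon$ be a Markov chain on $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_l$, $|\mathcal M|=m$, with generator $\widetilde Q/\varepsilon+\widehat Q$. Here $\widehat Q$ is a generator and $\widetilde Q=\operatorname{diag}(\widetilde Q^1,\dots,\widetilde Q^l)$, where $\widetilde Q^\kappa$ is an irreducible generator with stationary law $\mu^\kappa$. The chain starts at $i_0\in\mathcal M_{\kappa_0}$, and $\overline\alpha^\varepsilon(t)$ denotes its cluster. As in [13], the total flow solves
$$dx^\varepsilon=[r(\alpha^\varepsilon)x^\varepsilon+B(\alpha^\varepsilon)u(t)]\,dt+u'(t)\sigma(\alpha^\varepsilon)\,dw,\qquad x^\varepsilon(0)=x_0.\tag{2.1}$$
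The control $u(t)\in\mathbb R^d$ is deterministic, and $w$ is a Brownian motion independent of the chain. We assume that $r(i)\ge0$ and $a(i)=\sigma(i)\sigma'(i)\ge\delta I$ for some $\delta>0$. Only $a$ affects the law of the solution, so we take $\sigma$ to be square.

Write $\mathcal L^\varepsilon$ for the generator of $(x^\varepsilon,\alpha^\varepsilon)$ and $\partial$ for $\partial/\partial x$. Let $\mu=\operatorname{diag}(\mu^1,\dots,\mu^l)$, and let $\mathbb I$ be the $m\times l$ matrix of cluster indicators. The limit system has generator
$$\overline{\mathcal L}=(\bar r_\kappa x+\bar B_\kappa u)\partial+\tfrac12u'\bar a_\kappa u\,\partial^2+\overline Q,\qquad \overline Q=(\bar q_{\kappa\iota})=\mu\widehat Q\mathbb I,$$
where $\bar r_\kappa,\bar B_\kappa,\bar a_\kappa$ are averages under $\mu^\kappa$.

Let $\mathcal S$ be the space of smooth functions $f(x,\kappa)$ such that $\partial^jf=O((1+|x|)^{2-j})$ for all $j\ge0$. It contains the cost $(x-z)^2$ and all compactly supported smooth functions. It is preserved by $\partial$ and $x\partial$.

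**Definition 2.1.** A *reduced system with $n$ regimes* is a family, indexed by small $\varepsilon$, of systems of the form (2.1) driven by time-homogeneous $n$-state chains. Each regime carries a cluster label. The generator, initial law, labels, and coefficients may depend arbitrarily on $\varepsilon$, subject to
$$\text{jump rates}=O(\varepsilon^{-1}),\qquad B=O(\varepsilon^{-1/2}),\qquad r,\sigma=O(1).\tag{2.2}$$
Denote its flow and label by $(\check x^\varepsilon,\check\kappa^\varepsilon)$. It has *order $k$* if
$$Ef(x^\varepsilon(T),\overline\alpha^\varepsilon(T))-Ef(\check x^\varepsilon(T),\check\kappa^\varepsilon(T))=O(\varepsilon^k)$$
for every $x_0$, $T>0$, $f\in\mathcal S$, and $u\in C^\infty([0,\infty);\mathbb R^d)$.

The reduced system is chosen before $x_0,T,f,u$. The error constant may depend on these and on the original system. Let $\mathcal N(k)$ be the least $n$ such that every system with the given $l$ and $d$ has a reduction of order $k$ with at most $n$ regimes. Put
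$$L_k=\pi\sqrt{dk/6}.$$

## 3 Realization by Markov Chains

We use formal series in noncommuting letters $X,Y_1,\dots,Y_s$. Fix $K\ge2$. Write $A\equiv A'$ if two series agree on all words of length at most $K$, and let $\|A\|$ be the Euclidean norm of these coefficients. In this section $C$ depends only on $s$.

For a word $\omega$, the *quotient* $\omega^{-1}A$ is obtained by keeping the words of $A$ that begin with $\omega$ and deleting that prefix. Let $\mathcal V(A)$ be the span of all quotients. Its dimension $\operatorname{rk}A$ is the *rank* of $A$. The following rules are standard; see [2].

**Lemma 3.1.** *Sums and products have rank at most the sum of the ranks, and $\operatorname{rk}A^{-1}\le\operatorname{rk}A+1$. Truncation at length $K$ multiplies the rank by at most $K+1$. If $P$ is a polynomial, then*
$$\operatorname{rk}P(A_1,\dots,A_q)\le\operatorname{rk}P\,\Big(1+\sum_i\operatorname{rk}A_i\Big).$$

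**Proof.** For a letter $z$ we have $z^{-1}(AA')=(z^{-1}A)A'+A(\emptyset)z^{-1}A'$, where $A(\emptyset)$ is the constant term. Hence $\mathcal V(A)+\mathcal V(A')$, $\mathcal V(A)A'+\mathcal V(A')$, and $(\mathcal V(A)+\mathbb R)A^{-1}$ are closed under quotients. So is the span of the truncations of $\mathcal V(A)$ at lengths $0,\dots,K$. For substitution, use the span of the products $A'P'(A_1,\dots,A_q)$ with $A'\in\mathbb R+\sum_i\mathcal V(A_i)$ and $P'\in\mathcal V(P)$. It is closed under quotients by induction on $\deg P'$. $\square$

A *device* is a finite Markov chain that is eventually killed from every state. It has an initial law $p$, a subgenerator $G$, and real marks $v_1(g),\dots,v_s(g)$ at each state $g$. Put
$$b=-G\mathbf 1,\qquad M=XI+\sum_j\operatorname{diag}(v_j)Y_j,\qquad \mathsf R=(-G-M)^{-1}.$$
We identify the device with the series $p\mathsf Rb$, which has constant term $1$. Its rank is at most the number of states, since its quotients are combinations of the entries of $\mathsf Rb$.

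A single state gives any series $(1-cX-\sum_j c_jY_j)^{-1}$ with $c>0$. Running devices in succession multiplies their series, and choosing one at random averages them. Restarting a device forever gives the generator $G+bp$, which has exactly one closed class.

The series $H_*=X+\sum_jY_j^2$ corresponds to white noise.

**Theorem 3.2.** *There are $\vartheta,\bar v>0$, depending only on $K$ and $s$, with the following property. Let $F_1,\dots,F_q$ be polynomials of rank at most $n$, $n\ge1$, all of whose words end in one of the $Y_j$. Then there are a subgenerator $G$ on at most $K^Cqn$ states, marks bounded by $\bar v$, and affine maps $F\mapsto p_F$ and $F\mapsto\Psi_F$ on the span of the $F_i$, such that whenever $\|F\|\le\vartheta$:*

- *$p_F$ is a probability vector, and $(p_F,G)$ with these marks is a device;*
- *$\Psi_F$ is a column of polynomials with constant term $\mathbf 1$, and*
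$$p_F\Psi_F\equiv1,\qquad (G+bp_F+M)\Psi_F\equiv\mathbf 1(H_*+F).\tag{3.1}$$

**Proof.** We build a short list of devices, express the letters through them, and then remove the negative coefficients.

*Step (i): Elementary devices.* Let $c>0$, $v\in\mathbb R$, and $\Sigma\subset\{1,\dots,s\}$. Average the $2s$ one-state devices
$$\big(1-h^2(cX+vY_i)\pm h\sqrt{sc}\,1_{\{j\in\Sigma\}}Y_j\big)^{-1},\qquad j=1,\dots,s.$$
The result is $A=1+h^2(cX+vY_i+c\sum_{j\in\Sigma}Y_j^2)+O(h^3)$. Repeat this device, stopping after each run with probability $h^2$. This gives $h^2A(1-(1-h^2)A)^{-1}$, still with $2s$ states. As $h\to0$, it converges to
$$\Big(1-cX-vY_i-c\sum_{j\in\Sigma}Y_j^2\Big)^{-1}.\tag{3.2}$$

For $0<\lambda\le1$, put $\xi=H_*/\lambda$, so that $X=\lambda\xi-\sum_jY_j^2$. Changing between the letters $(X,Y)$ and $(\xi,Y)$ preserves $\equiv$ and changes ranks by at most a factor $C$. Below, an arrow means convergence as $\lambda\to0$, with the norm computed in the letters $(\xi,Y)$ and with $h=h(\lambda)$ chosen small enough.

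Take $c=1/\lambda$, $v=0$, and $\Sigma=\{1,\dots,s\}$ in (3.2). We obtain a device $W\to(1-\xi)^{-1}$. Decreasing $h$, we can also ensure that
$$\Xi=\xi-1+W^{-1}$$
has norm at most $1$ in the letters $(X,Y)$.

If $\Sigma$ omits only $i$, then (3.2) equals $(1-c\lambda\xi-vY_i+cY_i^2)^{-1}$. Let $A(y)$ be any real power series with $A(0)=1$. Add a large multiple of $y^{2K}$ to the degree-$K$ Taylor polynomial of $1/A$. The result is positive on $\mathbb R$, so it is a product of $K$ factors $1-vy+cy^2$ with $c>0$. Hence $K$ devices in succession converge to $A(Y_i)$. Averaging over $i$, every series
$$1+\sum_iA_i(Y_i),\qquad A_i(0)=0,$$
is a limit of devices with at most $2s^2K$ states.

*Step (ii): Recovering the letters.* Put $Y_0=0$. For $i=0,\dots,s$, choose devices
$$Z_i^\pm\to1\pm\Big(\sum_jY_j^2-Y_i\Big),\qquad\text{and set}\quad Z_i=(1-X-Y_i)^{-1}Z_i^+.$$
Then $Z_i$ is a device and $Z_i\to1$. Let $\mathbf Z$ be the list of the $s'=3s+4$ devices $Z_i^\pm,Z_i,W$. Their average converges to $(3s+3+(1-\xi)^{-1})/s'$, which involves only $\xi$. Moreover, we have the exact identities
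$$X+Y_i=1-Z_i^+Z_i^{-1},\qquad \xi=1-W^{-1}+\Xi(X,Y).$$

Replace each inverse $Z^{-1}$ by $\sum_{j\le K}(1-Z)^j$, and truncate $\Xi$. This expresses $X$, $Y_i$, and $\xi$, modulo $\equiv$, as polynomials in $\mathbf Z$. These polynomials have rank at most $K^C$ and coefficients bounded independently of $\lambda$.

Given a series $A(\xi,Y)$, truncate it and substitute these polynomials, written in new letters $z_1,\dots,z_{s'}$. Then discard all terms of degree greater than $K$ in the differences $z_i-1$. This defines a linear map $\mathcal T$ into polynomials of degree at most $K$. It is bounded uniformly in $\lambda$ and, by Lemma 3.1,
$$(\mathcal TA)(\mathbf Z)\equiv A,\qquad \operatorname{rk}\mathcal TA\le K^C\operatorname{rk}A.$$

*Step (iii): Positive weights.* Let $\bar z$ be the average of the $z_i$, and let $g_j=1+\bar z+\dots+\bar z^j$. By Step (ii), $g_K(\mathbf Z)\to K+1+\phi(\xi)\xi$ for a polynomial $\phi$ of degree less than $K$. Define
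$$\Delta_F=\mathcal T\Big[\big(K+1+\phi(\xi)(\xi+F/\lambda)\big)Z_0^{-1}-g_K(\mathbf Z)\Big],\qquad P_F=g_K+\Delta_F.$$
Then
$$\frac{P_F(\mathbf Z)Z_0}{K+1}\equiv1+\frac{\phi(\xi)}{(K+1)\lambda}(H_*+F).\tag{3.3}$$

Let $n_K$ be the number of words of length at most $K$ in the $z_i$, and put $\delta_j=\frac12(s'n_K)^{-j}$. For $F=0$ we have $\|\Delta_0\|\to0$. Thus we can fix $\lambda$, and then $\vartheta$, so that $\|F\|\le\vartheta$ implies $\|\Delta_F\|\le\delta_K$. These choices, and hence the marks, depend only on $K$ and $s$.

Let $\mathcal V$ be spanned by $1$ and the quotients of all $\Delta_F$, with $F$ in the span of the $F_i$. Then $\dim\mathcal V\le K^Cqn$. Let $\mathcal V_j$ be its subspace of polynomials of degree at most $j$. The *nodes of level $j$* are the polynomials $g_j\pm\delta_je$, where $e$ runs through an orthonormal basis of $\mathcal V_j$.

If $e'\in\mathcal V_j$ and $\|e'\|\le\delta_j/n_K$, then $g_j+e'$ is a convex combination of these nodes, with weights
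$$\frac1{2\dim\mathcal V_j}\pm\frac{\langle e',e\rangle}{2\delta_j}.$$
Quotients do not increase the norm, and $z_i^{-1}g_j=g_{j-1}/s'$. Consequently, every $P=g_j+e'$ with $e'\in\mathcal V_j$ and $\|e'\|\le\delta_j$ can be written as
$$P=P(\emptyset)+\sum_{i,P'}c_{i,P'}\,z_iP'.\tag{3.4}$$
Here $P(\emptyset)\ge\frac12$, the $P'$ are nodes of level $j-1$, and the $c_{i,P'}$ are nonnegative and affine in $P$. For $j=0$ the sum is empty. Formula (3.4) applies to all nodes and to $P_F$.

Write $|P|=P(1,\dots,1)$, which is positive by induction. At $P$, proceed as follows.

- With probability $c_{i,P'}|P'|/|P|$, run the $i$th device of $\mathbf Z$ and move to $P'$.
- With probability $P(\emptyset)/|P|$, run $Z_0$ and stop.

By induction on the level, this procedure has series $P(\mathbf Z)Z_0/|P|$. It needs one copy of an elementary device for each pair $(i,P')$ and a final copy of $Z_0$. Thus it has at most $K^Cqn$ states.

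Start it at $P_F$. Comparing constant terms in (3.3) gives $|P_F|=K+1$. Hence only the initial law $p_F$ depends on $F$, and it does so affinely. The series $Z$ of this device is the left side of (3.3).

*Step (iv): Verification of (3.1).* Let $H=H_*+F$ and $A=p_F\mathsf R\mathbf 1$. Since $\mathsf Rb=\mathbf 1+\mathsf RM\mathbf 1$, the words of $Z-1$ that end in $X$ sum to $AX$. By (3.3), $Z-1\equiv A'H$ for some series $A'$. The words of $A'H$ that end in $X$ sum to $A'X$. Therefore $A$ and $A'$ agree up to length $K-1$, and $Z-1\equiv AH$.

Let $\Psi_F$ be the truncation of $\mathsf Rb-\mathsf R\mathbf 1H$. Then $p_F\Psi_F\equiv Z-AH\equiv1$ and $(G+M)\Psi_F\equiv-b+\mathbf 1H$. These two relations give (3.1). $\square$

## 4 Higher-Order Weak Approximation

From now on $C$ depends only on $l$ and $d$, and $\eta=\sqrt\varepsilon$.

**Theorem 4.1.** *For $k\ge2$ we have $\mathcal N(k)\le k^Ce^{L_k}$. The reduced systems can be chosen with $r\ge0$ and $a\ge\delta I/2$.*

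We first show that an effective operator determines the weak expansion. We then represent that operator with small rank and realize it by Theorem 3.2.

An *operator* will mean a matrix of polynomials in $\partial_t$, $\partial$, and $x\partial$ whose coefficients are smooth in $t$ and polynomial in $\eta$. In operator identities, $O(\eta^j)$ denotes an operator divisible by $\eta^j$.

Consider a system with $l$ clusters that satisfies (2.2). Suppose that $\varepsilon\mathcal L^\varepsilon$ and the initial law $p$ are polynomial in $\eta$. Suppose also that the constant term $Q_0$ of $\varepsilon\mathcal L^\varepsilon$ is a block-diagonal generator with one closed class in each cluster.

Let $\mathcal H=\sum_{j=0}^k\varepsilon^j\mathcal H_j$, where the $\mathcal H_j$ do not depend on $\varepsilon$ and $\mathcal H_0-\partial_t$ generates an $l$-regime system of the form (2.1). We call $\mathcal H$ *effective* if some operator $\Psi=\mathbb I+O(\eta)$ satisfies
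$$(\partial_t+\mathcal L^\varepsilon)\Psi=\mathbb I\mathcal H+O(\varepsilon^{k+1}),\qquad p\Psi=\mathrm{ev}_{\kappa_0}+O(\varepsilon^{k+1}).\tag{4.1}$$
Here $\mathrm{ev}_{\kappa_0}$ is evaluation at $\kappa_0$.

**Lemma 4.2.** *If $\mathcal H$ is effective and $f\in\mathcal S$, then*
$$Ef(x^\varepsilon(T),\overline\alpha^\varepsilon(T))=\sum_{j<2k}\eta^jc_j(T)+O(\varepsilon^k)$$
*locally uniformly in $T>0$, with continuous $c_j$. For $\chi\in C_c^\infty(0,\infty)$,*
$$\int\chi(T)c_j(T)\,dT=\Phi_j(0,x_0,\kappa_0),\tag{4.2}$$
*where $\Phi=\sum_j\eta^j\Phi_j$ is the formal solution of $\mathcal H\Phi=-\chi f$ that vanishes for large $t$. In particular, systems with the same effective operator have the same $c_j$.*

**Proof.** The flow associated with $\mathcal H_0$ is affine in its initial value. Its slope is bounded above and away from zero, and its intercept has all moments. By the Feynman–Kac formula, the backward equation for $\mathcal H_0$ with smooth $\mathcal S$-valued data has a unique smooth $\mathcal S$-valued solution. Thus equations for $\mathcal H$ can be solved successively in powers of $\eta$.

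By (2.2), $E|x^\varepsilon(t)|^2=O(\varepsilon^{-1})$. A residual of size $\varepsilon^{k+1}$ in $\mathcal S$ therefore contributes $O(\varepsilon^k)$ to Dynkin's formula. Applying that formula to a sufficiently long truncation of $\Psi\Phi$ gives
$$\int\chi(T)Ef(x^\varepsilon(T),\overline\alpha^\varepsilon(T))\,dT=\sum_{j<2k}\eta^j\Phi_j(0,x_0,\kappa_0)+O(\varepsilon^k).$$
So (4.2) follows once the expansion is shown to exist.

For this, seek a formal solution of the backward equation with terminal value $\mathbb If$ in the form
$$\Psi\Phi^T+\sum_j\eta^j\Lambda_j\big((T-t)/\varepsilon\big),\qquad \mathcal H\Phi^T=0,\quad \Phi^T(T)=\sum_j\eta^jf_j,$$
with exponentially decaying $\Lambda_j$. Taylor expansion of the coefficients at $T$ gives equations
$$\dot\Lambda_j=Q_0\Lambda_j+\psi_j,\qquad \Lambda_j(0)+\mathbb If_j=\zeta_j.$$
Both $\psi_j$ and $\zeta_j$ are determined by $f$ and the terms of lower index, and $\psi_j$ decays exponentially.

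The projection $\Pi=\lim_{t\to\infty}e^{tQ_0}$ has the same range as $\mathbb I$. We may therefore define $f_j$ by
$$\mathbb If_j=\Pi\zeta_j+\int_0^\infty\Pi\psi_j(t)\,dt.$$
With this choice $\Lambda_j$ decays exponentially. Truncating at $j=2k+3$ leaves a residual of size $\varepsilon^{k+1}$, and the layer terms are exponentially small at $t=0$. Dynkin's formula now gives the expansion with $c_j(T)=\Phi_j^T(0,x_0,\kappa_0)$. All terms depend continuously on $T$, and the bounds are locally uniform. $\square$

Return to the original system and put $\mathcal A=\partial_t+\mathcal L^\varepsilon-\widetilde Q/\varepsilon$. In the matrix $\int_0^\infty(e^{t\widetilde Q}-\mathbb I\mu)\,dt$, subtract row $i_0$ from every row of its cluster. The resulting block-diagonal matrix $S$ has zero $i_0$th row and satisfies
$$\widetilde QS=\mathbb I\mu-I,\qquad S\mathbb I=0.$$
Direct substitution shows that (4.1) holds with
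$$\Psi=\sum_{j=0}^{k+1}(\varepsilon S\mathcal A)^j\mathbb I,\qquad \mathcal H_j=\mu\mathcal A(S\mathcal A)^j\mathbb I.\tag{4.3}$$
In particular, $\mathcal H_0=\partial_t+\overline{\mathcal L}$.

Let $e_{\kappa\iota}$ be the $l\times l$ matrix units, and write $e_\kappa=e_{\kappa\kappa}$. Define
$$D=\partial_t+\sum_\kappa\bar r_\kappa e_\kappa x\partial,\qquad U_{\nu\kappa}=u_\nu(t)e_\kappa\partial,\qquad N_\kappa=e_\kappa x\partial,\qquad J_{\kappa\iota}=e_{\kappa\iota}-e_\kappa.$$
We include $N_\kappa$ only if $r$ is nonconstant on $\mathcal M_\kappa$, and $J_{\kappa\iota}$ only if $\kappa\ne\iota$ and $\bar q_{\kappa\iota}>0$. Let $\mathcal Y$ be the set of letters $U,N,J$. It has at most $l(d+l)$ elements. Give each $U$ weight $\frac12$, and give $D,N,J$ weight $1$.

**Lemma 4.3.** *For $1\le j\le k$, we have $\mathcal H_j=R_j(D,\mathcal Y)$ for a polynomial $R_j$ that is independent of $u$ and has rank at most $k^Ce^{L_k}$. Its words have weight at most $j+1$ and end in a letter of $\mathcal Y$. The words of $R_1$ with two letters $N$ sum to $\sum_\kappa\Gamma_\kappa N_\kappa^2$, where $\Gamma_\kappa>0$.*

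**Proof.** *Step (i): Expansion into words.* Put $\tilde r=r-\bar r$. Then
$$\mathcal A=(\partial_t+\bar rx\partial)+\tilde rx\partial+\widehat Q+Bu\,\partial+\tfrac12u'au\,\partial^2.$$
An off-diagonal block of $\widehat Q$ vanishes unless the corresponding $\bar q_{\kappa\iota}$ is positive. Multiplying out (4.3) in blocks therefore expresses $\mathcal H_j$ through products of $j+1$ factors, each of the form
$$De_\kappa,\quad N_\kappa,\quad U_{\nu\kappa},\quad U_{\nu\kappa}U_{\nu'\kappa},\quad J_{\kappa\iota},\quad\text{or}\quad e_\kappa.$$

In the last factor, $D$ drops out because $S\mathbb I=0$. Also $\widehat Q$ contributes only letters $J$ there, because its rows sum to zero. Each $e_\kappa$ commutes with $D$, and $e_\kappa y\in\{0,y\}$ for $y\in\mathcal Y$. Thus every $e_\kappa$ can be absorbed to its right, which gives words of the required form.

For $j=1$ we keep this representation, whose rank is at most $C$. Let $\psi=S\tilde r$, so that $\widetilde Q\psi=-\tilde r$. The terms with two letters $N$ are the $\Gamma_\kappa N_\kappa^2$, where
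$$\Gamma_\kappa=\sum_{i\in\mathcal M_\kappa}\mu_i^\kappa\tilde r_i\psi_i=\frac12\sum_{i,i'\in\mathcal M_\kappa}\mu_i^\kappa\tilde q_{ii'}(\psi_i-\psi_{i'})^2.$$
This is positive when $r$ is nonconstant on $\mathcal M_\kappa$.

*Step (ii): Collecting the control.* For $j\ge2$, introduce $U_\nu^{(i)}=u_\nu^{(i)}(t)\partial$, with weight $i+\frac12$. These operators commute with one another and with all $e_\kappa$ and $J$. Moreover,
$$[D,U_\nu^{(i)}]=U_\nu^{(i+1)}-\sum_\kappa\bar r_\kappa U_\nu^{(i)}e_\kappa,\qquad [N_\kappa,U_\nu^{(i)}]=-U_\nu^{(i)}e_\kappa.$$

In each word keep the last letter, write every other $U_{\nu\kappa}$ as $U_\nu^{(0)}e_\kappa$, and move the control factors to the left. Absorb the $e_\kappa$ as before. The weight does not increase, and we obtain
$$\mathcal H_j=\sum_{\omega,y}\varphi_{\omega,y}\big(U_\nu^{(i)}\big)\,\omega y.\tag{4.4}$$
Here $y\in\mathcal Y$, $\omega$ is a word of length at most $k$ in $D,N,J$, and $\varphi_{\omega,y}$ is a commutative polynomial. Each of its monomials has at most $2k+1$ factors and at most $k$ derivatives in total.

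The words $\omega$ of length $i$ are $l\times l$ matrices of polynomials of degree at most $i$ in the commuting operators $\partial_t$ and $x\partial$. They are spanned by at most $l^2(i+1)^2$ of their number. Hence we may assume that (4.4) has at most $Ck^3$ terms.

*Step (iii): Splitting the monomials.* List the variables $U_\nu^{(i)}$, $1\le i\le k$, in a fixed order, and put $\beta=L_k/k$. Give their exponents independent geometric laws, under which $U_\nu^{(i)}$ has exponent $n$ with probability $(1-e^{-\beta i})e^{-\beta in}$. Since
$$-\sum_{i\ge1}\log(1-e^{-\beta i})\le\frac{\pi^2}{6\beta},$$
every exponent vector with at most $k$ derivatives has probability at least $\exp(-\beta k-d\pi^2/(6\beta))=e^{-2L_k}$.

For such a vector, take the first position at which the running product of probabilities falls below $e^{-L_k}$, or the last position if there is none. The string of exponents before this position has probability at least $e^{-L_k}$, and so does the string after it. For a given position there are at most $e^{L_k}$ strings of either kind.

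Attach the middle variable and the undifferentiated variables to the first string. Every monomial is then a product $\mathfrak a\mathfrak b$, where $\mathfrak a$ and $\mathfrak b$ come from two fixed lists of at most $k^Ce^{L_k}$ words. Write
$$\varphi_{\omega,y}=\sum_{\mathfrak a}\mathfrak a\Big(\sum_{\mathfrak b}c_{\mathfrak a\mathfrak b}\mathfrak b\Big),$$
and regard this as a noncommutative polynomial. Its quotients lie in the span of the suffixes of the $\mathfrak b$ and the suffixes of each $\mathfrak a$ multiplied by its inner sum. Its rank is therefore at most $k^Ce^{L_k}$.

Finally, with $\operatorname{ad}_DA=[D,A]$, substitute
$$U_\nu^{(i)}=\sum_\kappa(\operatorname{ad}_D+\bar r_\kappa)^iU_{\nu\kappa}.$$
The right side has at most $Ck^2$ words, all of weight at most $i+\frac12$. Lemma 3.1 completes the proof. $\square$

**Proof of Theorem 4.1.** *Step (i): Rescaling toward white noise.* For a large constant $\tau$, assign operators to the letters of Section 3 as follows:
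$$Y_U=\sqrt{\tau\varepsilon\delta/4}\;U,\qquad Y_{N_\kappa}=\varepsilon\sqrt{\tau\Gamma_\kappa}\;N_\kappa,\qquad Y_J=\varepsilon\tau^{3/4}J,$$
$$X=\tau\varepsilon\Big(\mathcal H_0-\frac\delta4|u|^2\partial^2+\varepsilon\sqrt\tau\sum J_{\kappa\iota}\Big).$$
Since $J^2=-J$, we have $H_*=\tau\varepsilon(\mathcal H_0+\varepsilon\sum\Gamma_\kappa N_\kappa^2)$. Hence $\tau\varepsilon\mathcal H=H_*+F$, where
$$F=\tau\Big(\sum_{j=1}^k\varepsilon^{j+1}R_j-\varepsilon^2\sum_\kappa\Gamma_\kappa N_\kappa^2\Big).$$

The operators $\eta U$, $\varepsilon N$, and $\varepsilon J$ are constant multiples of their letters $Y$. Also
$$\varepsilon D=\frac X\tau-\sum(\bar q_{\kappa\iota}+\eta^2\sqrt\tau)\,\varepsilon J_{\kappa\iota}-\eta\sum(\bar B_\kappa)_\nu\,\eta U_{\nu\kappa}-\frac12\sum\Big(\bar a_\kappa-\frac\delta2I\Big)_{\nu\nu'}\eta U_{\nu\kappa}\,\eta U_{\nu'\kappa}.$$
By the weight bound in Lemma 4.3, these substitutions make $F=F(\eta)$ a polynomial in $X,Y$ whose coefficients are polynomials in $\eta$ of degree at most $Ck$. All its words end in a letter $Y$. For each $\eta>0$ its rank is at most $k^Ce^{L_k}$. By interpolation, all $F(\eta)$ lie in the span of at most $Ck$ such polynomials.

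At $\eta=0$, only words of $R_j$ with weight exactly $j+1\ge2$ survive. Each letter contributes a factor $O(\tau^{-1/2})$, and the letters $D,J$ contribute $O(\tau^{-3/4})$. A surviving word has at least three letters, or has two letters including $D$ or $J$, or consists of two letters $N$. Words of the last kind cancel in $F$. Therefore
$$\|F(0)\|=O(\tau^{-1/4}).$$
Take $K=2k+3$, and fix $\tau$ so large that $\|F(0)\|<\vartheta$. Theorem 3.2 then applies to $F(\eta)$ for all small $\eta$, with at most $k^Ce^{L_k}$ states.

*Step (ii): The reduced system.* Its regimes are the pairs $(g,\kappa)$, with label $\kappa$. The component $g$ starts with law $p_{F(\eta)}$ and has generator $(G+bp_{F(\eta)})/(\tau\varepsilon)$. The component $\kappa$ starts at $\kappa_0$. When $\bar q_{\kappa\iota}>0$, it jumps to $\iota$ at rate
$$\bar q_{\kappa\iota}+\varepsilon\sqrt\tau+\tau^{-1/4}v_{J_{\kappa\iota}}(g).$$
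The coefficients are
$$r=\bar r_\kappa+\sqrt{\Gamma_\kappa/\tau}\;v_{N_\kappa}(g),\qquad B_\nu=(\bar B_\kappa)_\nu+\sqrt{\frac{\delta}{4\tau\varepsilon}}\;v_{U_{\nu\kappa}}(g),\qquad a=\bar a_\kappa-\frac\delta2I.$$
The correction to $r$ is omitted when $N_\kappa$ is absent. When it is present, $\bar r_\kappa>0$.

The bound $\bar v$ on the marks does not depend on $\tau$. So if $\tau$ is large enough, all jump rates and values of $r$ are nonnegative. The bounds (2.2) hold as well.

By construction, $\partial_t$ plus the generator of this system equals $(\tau\varepsilon)^{-1}(G+bp_F+M)$. Every letter is $O(\eta)$, so words longer than $K$ are $O(\varepsilon^{k+2})$. Thus (3.1) gives (4.1), with the same $\mathcal H$ as for the original system. By Lemma 4.2, the reduction has order $k$. $\square$

## 5 Lower Bounds and Examples

Both lower bounds use the following counting lemma. An *experiment* consists of a test function $f(x)$ in $\mathcal S$ and a uniformly bounded control, which may depend on $\varepsilon$. Its outcome is $Ef(x^\varepsilon(1))$ with $x_0=0$.

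**Lemma 5.1.** *Let $\rho,\gamma>0$. Suppose that, for each $\theta$ in an open ball of $\mathbb R^P$, there is a system whose outcomes in $P$ given experiments form the vector*
$$y_\varepsilon+\varepsilon^\rho A\theta+O(\varepsilon^{\rho+\gamma}).$$
*Here $A$ is a fixed invertible matrix, and $y_\varepsilon$ does not depend on $\theta$. If for each $\theta$ some reduced system with at most $n$ regimes reproduces these outcomes within $O(\varepsilon^{\rho+\gamma})$, then*
$$P\gamma\le C(\rho+\gamma+1)n^2.$$

**Proof.** An $n$-regime system is described by at most $n'=n^2+n(1+d+d^2)$ real parameters. For small $\varepsilon$, any given reduced system lies in the convex parameter set where $|r|\le\log(1/\varepsilon)$ and all other parameters are bounded by $\varepsilon^{-2}$.

On this set each outcome is Lipschitz with constant $O(\varepsilon^{-6})$. Indeed, given the regime path,
$$x(1)=\int_0^1e^{\int_t^1r}\,(Bu\,dt+u'\sigma\,dw).$$
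This variable and its derivatives in $r,B,\sigma$ have $L^2$ norm $O(\varepsilon^{-3})$. Changing the rates or the initial law by $h$ changes the law of the regime path by $O(h)$ in total variation.

It follows that all attainable outcome vectors lie within $O(\varepsilon^{\rho+\gamma})$ of a set of $O(\varepsilon^{-(\rho+\gamma+8)n'})$ points. Let $\Theta_\varepsilon$ be the set of $\theta$ for which $y_\varepsilon+\varepsilon^\rho A\theta$ lies within $\varepsilon^{\rho+\gamma/2}$ of one of these points. Its Lebesgue measure is
$$O\big(\varepsilon^{P\gamma/2-(\rho+\gamma+8)n'}\big).$$
Each $\theta$ in the ball belongs to $\Theta_\varepsilon$ for all small $\varepsilon$. By Fatou's lemma, the exponent cannot be positive. $\square$

### 5.1 Smooth Controls

**Theorem 5.2.** *For $k\ge2$ we have $\mathcal N(k)\ge k^{-C}e^{L_k}$. This holds even for systems with $r=0$, $\sigma=I$, and $\widehat Q=0$. Consequently, for fixed $l$ and $d$,*
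$$\log\mathcal N(k)=\pi\sqrt{dk/6}+O(\log k).$$

**Proof.** We may assume that $k$ is large. We may also take $l=1$, since isolated states can be added as further clusters.

*Step (i): Independent functionals of the control.* Let $\mathcal P_{q,j}$ be the span of the monomials in the $u_\nu^{(i)}$ that have $q$ factors and $j$ derivatives in total. Put $\mathcal P_{q,-1}=0$. Regard $u_\nu^{(i)}$ as a part of size $i+1$ and color $\nu$. Then $\sum_{q=1}^k\dim\mathcal P_{q,k-q}$ counts the $d$-colored partitions of $k$, so it is at least $\mathrm p(\lfloor k/d\rfloor)^d$.

Hardy and Ramanujan [4] proved that $\mathrm p(n)\sim e^{\pi\sqrt{2n/3}}/(4\sqrt3\,n)$. Our sum is therefore at least $k^{-C}e^{2L_k}$. Telescoping in $j$, we find $q\ge1$ and $j\ge0$ with $q+j\le k$ such that
$$P:=\dim\mathcal P_{q,j}-\dim\mathcal P_{q,j-1}\ge k^{-C}e^{2L_k}.$$
For large $k$ we have $P>d$, and hence $\rho:=q+j-1\ge1$.

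Suppose that $\varphi\in\mathcal P_{q,j}$ satisfies $\int_0^1\varphi[u]\,dt=0$ for all $u\in C_c^\infty((0,1);\mathbb R^d)$. Then its Euler–Lagrange expressions $\mathcal E_\nu$ vanish identically. Euler's identity for homogeneous polynomials and the product rule give
$$q\varphi=\sum_\nu u_\nu\mathcal E_\nu+\frac d{dt}\widetilde\varphi,\qquad \widetilde\varphi\in\mathcal P_{q,j-1}.$$
Such $\varphi$ therefore form a space of dimension at most $\dim\mathcal P_{q,j-1}$.

Thus there are monomials $\varphi_1,\dots,\varphi_P\in\mathcal P_{q,j}$ whose integrals are independent functionals. By integration by parts, we may choose each to have an undifferentiated factor. Choose controls $u^1,\dots,u^P\in C_c^\infty((0,1);\mathbb R^d)$ such that
$$A=\Big(\int_0^1\varphi_{i'}[u^i]\,dt\Big)_{i,i'}$$
is invertible.

*Step (ii): Systems that exhibit these functionals.* In each $\varphi_i$, put an undifferentiated factor last and replace every $u_\nu^{(h)}$ by $\operatorname{ad}_X^hY_\nu$. Call the resulting polynomial $F_i$. Apply Theorem 3.2 with $s=d$, $K=k+1$, and $F=\sum_i\theta_iF_i$, for $\theta$ in a small ball.

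Let $\widetilde Q$ be $G+bp_F$ restricted to its closed class. Take $B_\nu=v_\nu$, $r=0$, $\sigma=I$, and $\widehat Q=0$. For now, start the chain with law $p_F$. Substitute
$$X=\varepsilon\big(\partial_t+\tfrac12|u|^2\partial^2\big),\qquad Y_\nu=\varepsilon u_\nu\partial.$$
Then $\operatorname{ad}_X^hY_\nu=\varepsilon^{h+1}u_\nu^{(h)}\partial$. By (3.1), the operator
$$\mathcal H=\partial_t+\big(\tfrac12+\varepsilon\big)|u|^2\partial^2+\varepsilon^\rho\sum_i\theta_i\varphi_i[u]\,\partial^q$$
is effective.

The last term commutes with the heat semigroup, and $\rho+1\le k$. Hence (4.2) and Duhamel's formula give
$$Ef(x^\varepsilon(1))=y_\varepsilon(u,f)+\varepsilon^\rho\Big(\sum_i\theta_i\int_0^1\varphi_i[u]\,dt\Big)Ef^{(q)}(\|u\|_2\zeta)+O(\varepsilon^{\rho+1}).$$
Here $\zeta$ is standard normal, and $y_\varepsilon(u,f)$ is the outcome for $\theta=0$. For each $u^i$, choose $f_i\in C_c^\infty(\mathbb R)$ so that the last expectation equals $1$.

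The controls vanish near $t=0$. Replacing $p_F$ by a fixed initial state therefore changes these outcomes only by exponentially small terms. The systems are now of the type considered in Section 2. Lemma 5.1 with $\gamma=1$ gives $P\le Ck\,\mathcal N(k)^2$, which is the lower bound. The final assertion follows from Theorem 4.1. $\square$

### 5.2 Accuracy Uniform in the Control

**Theorem 5.3.**

*(a) For fixed $x_0$, $T$, and $f\in\mathcal S$, the limit system has weak error $O(\varepsilon)$, uniformly over measurable deterministic controls with $|u|\le1$.*

*(b) For every $n$ and $0<\gamma\le1$, there is a system with $x_0=0$ such that no reduced system with at most $n$ regimes reproduces $E|x^\varepsilon(1)|^2$ within $O(\varepsilon^{1+\gamma})$, uniformly over smooth controls with $|u|\le1$.*

**Proof.** (a) Let $\Phi$ solve $(\partial_t+\overline{\mathcal L})\Phi=0$ with $\Phi(T)=f$. It is bounded and Lipschitz in $t$ with values in $\mathcal S$, uniformly in $u$. Put $\zeta=\mathcal A\mathbb I\Phi$, so that $\mu\zeta=0$ for almost every $t$. Then
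$$\psi(t)=\int_t^Te^{(t'-t)\widetilde Q/\varepsilon}\zeta(t')\,dt'$$
is $O(\varepsilon)$ in $\mathcal S$ and satisfies $(\partial_t+\widetilde Q/\varepsilon)\psi=-\zeta$. Hence $(\partial_t+\mathcal L^\varepsilon)(\mathbb I\Phi+\psi)=O(\varepsilon)$ in $\mathcal S$. The original flow has uniformly bounded second moments, so Dynkin's formula proves (a).

(b) Again it suffices to take $l=1$. Let the chain consist of independent signs $\varsigma_1,\dots,\varsigma_P$, where $\varsigma_j$ flips at rate $j/(2\varepsilon)$. Take $r=0$, $\sigma=I$, and
$$Bu=u_1\sum_{j=1}^P\sqrt{\theta_j}\,\varsigma_j,\qquad \theta\in(1,2)^P.$$
Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$. For $h=1,\dots,P$, let $u^h$ have first component $\chi(t)\cos(ht/\varepsilon)$ and all other components zero.

We have $E\varsigma_j(t)\varsigma_j(t')=e^{-j|t-t'|/\varepsilon}$, and the cross terms are exponentially small on the support of $\chi$. Integration gives
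$$E|x^\varepsilon(1)|^2=\|u^h\|_2^2+\varepsilon\|\chi\|_2^2\sum_{j=1}^P\frac{j\,\theta_j}{j^2+h^2}+O(\varepsilon^2).$$
The Cauchy matrix $(1/(j^2+h^2))$ is invertible. If every one of these systems had a reduction of the stated accuracy, Lemma 5.1 would give $P\gamma\le Cn^2$. This fails for large $P$. $\square$

## 6 Further Remarks

For each fixed smooth control, the aggregation of [13] can be improved to any order, at a cost in regimes that is independent of $m$ and determined up to a polynomial factor in $k$. For accuracy uniform over bounded controls, its order is already the best possible with a bounded number of regimes.

The error constants in Theorem 4.1 depend on the original system, and we do not claim that they are uniform in $m$. The results concern deterministic controls and do not compare optimal feedback values. Theorem 5.2 uses general test functions, whereas Theorem 5.3(b) already holds for a quadratic cost.

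Our construction transfers part of the Brownian variance to the chain, which is why $B$ has size $\varepsilon^{-1/2}$. We do not know whether the same number of regimes suffices with bounded $B$. Chains with transient states and smooth feedback controls are also left open.
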